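# Bounding coupled Markov chains with convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running an exact and an approximate Markov chain side by side yields a computable upper bound on the Wasserstein bias of the approximation. Biswas and Mackey (2024) control the size of this bound through a contraction rate and the one-step approximation errors. Their proof relies on Minkowski's inequality, which we show is itself a special case of their theorem. We prove the full theorem, with the same constants, from a single pointwise application of the convexity of $u\mapsto u^p$. The saving lies in the prerequisites: if Minkowski's inequality is granted for free, the original proof is no longer than ours. The same argument shortens the proof of the multi-step version of the theorem, whose statement we correct by one time index.

## 1 Introduction

### 1.1 Size of coupling upper bounds

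Approximate Markov chain Monte Carlo replaces an expensive transition kernel $K_1$ with a cheaper kernel $K_2$, and the replacement usually changes the limiting distribution. Biswas and Mackey (2024) measure this change by simulating both chains jointly and averaging a power of the distance between them. They call the result the coupling upper bound (CUB).

Any coupling gives an upper bound, but only some give a useful one. Their main theorem (Thm. 3.7) shows that CUB is small in the long run when $K_1$ contracts and each step of $K_2$ stays close to a step of $K_1$. This note asks how little is needed to prove that theorem.

### 1.2 Wasserstein distances and perturbation bounds

Throughout, $(\mathcal X,c)$ is a complete separable metric space and $1\le p<\infty$. Expectations of nonnegative variables may be infinite. The $p$-Wasserstein distance between distributions $P$ and $Q$ is

$$
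\mathcal W_p(P,Q)=\inf_{X\sim P,\;Y\sim Q}\mathbb E[c(X,Y)^p]^{1/p},
$$

where the infimum runs over all joint laws with these marginals.

Perturbation bounds typically compare two chains through an intermediate state, obtained by applying one kernel at the current position of the other chain. For $\mathcal W_1$, see Rudolf and Schweizer (2018) and the survey of Rudolf, Smith, and Quiroz (2024). Durmus and Eberle (2021, Lem. 1) give a version for invariant distributions and general distances. Biswas and Mackey build the intermediate state into the coupling and treat every $p\ge1$. We keep their intermediate state and their induction over time.

The convexity step we use is also classical. It is the two-term case of Radon's inequality (see Raţiu and Minculete, 2015), and it underlies the elementary proofs of Minkowski's inequality by Maligranda (1995) and Trimble (n.d.). We apply it directly to the coupled chain, with weights read off from the bound to be proved.

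### 1.3 Our contributions

Sec. 2 recalls the coupled chain. Sec. 3 states the theorem at full strength, and App. A.1 proves it with one displayed inequality. The proof uses the triangle inequality for $c$, scalar convexity, and the basic rules for expectations. It invokes no inequality between $L^p$ norms and no result from optimal transport.

Sec. 3 also shows that the theorem contains Minkowski's inequality. Every proof must therefore either cite a result of that strength, as the original does, or establish it along the way, as ours does. We claim a proof with fewer prerequisites. We have not found one with fewer lines than the original, which is already very short.

App. B applies the same argument to multi-step couplings, where it does give a shorter proof than the original.

## 2 Coupled chains and the CUB estimator

The construction of Biswas and Mackey (2024, Algs. 1 and 2) takes two Markov kernels as input:

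1. $\Gamma_1(x,y)$, a coupling of $K_1(x,\cdot)$ and $K_1(y,\cdot)$;
2. $\Gamma_\Delta(y)$, a coupling of $K_1(y,\cdot)$ and $K_2(y,\cdot)$.

The pair $(X_0,Y_0)$ has an arbitrary law $\bar I_0$ on $\mathcal X\times\mathcal X$. For each $t\ge1$, a triple $(X_t,Z_t,Y_t)$ is drawn so that, conditionally on $(X_{t-1},Y_{t-1})$,

$$
(X_t,Z_t)\sim\Gamma_1(X_{t-1},Y_{t-1})
\qquad\text{and}\qquad
(Z_t,Y_t)\sim\Gamma_\Delta(Y_{t-1}). \tag{1}
$$

No other feature of the joint law of the triple will matter. The one-step error at $z$ is

$$
\Delta_p(z)\triangleq\int c(x,y)^p\,\Gamma_\Delta(z)(dx,dy).
$$

From $I\ge1$ independent copies of the chain, one forms

$$
\mathrm{CUB}_{p,t}\triangleq\Big(\frac1I\sum_{i=1}^I c(X_t^{(i)},Y_t^{(i)})^p\Big)^{1/p}.
$$

By linearity, $\mathbb E[\mathrm{CUB}_{p,t}^p]=\mathbb E[c(X_t,Y_t)^p]$. The $p$th root of this quantity is at least the $\mathcal W_p$ distance between the laws of $X_t$ and $Y_t$.

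## 3 Properties of the coupling upper bound

We now state the theorem and compare the available arguments. The results of this section are proved in App. A.

### 3.1 Upper bounds for CUB

**Assumption 3.1** (Uniform contraction). For some $\rho\in(0,1)$ and all $x,y\in\mathcal X$,

$$
\int c(x',y')^p\,\Gamma_1(x,y)(dx',dy')\le\rho^p\,c(x,y)^p.
$$

**Theorem 3.2** (CUB upper bound; Biswas and Mackey, 2024, Thm. 3.7). *Under Assump. 3.1, every chain satisfying (1) obeys, for all $t\ge0$,*

$$
\mathbb E[\mathrm{CUB}_{p,t}^p]^{1/p}
=\mathbb E[c(X_t,Y_t)^p]^{1/p}
\le\rho^t\,\mathbb E[c(X_0,Y_0)^p]^{1/p}
+\sum_{i=1}^t\rho^{t-i}\,\mathbb E[\Delta_p(Y_{i-1})]^{1/p}. \tag{2}
$$

The idea of the proof is to measure each distance in units of its claimed bound. The bound at time $t$ is the sum of a contracted old bound and a new error. These two parts correspond to the legs $X_t\to Z_t$ and $Z_t\to Y_t$. After normalization, the distance from $X_t$ to $Y_t$ is at most a weighted average of the two legs, and averaging preserves the property of having $p$th moment at most one.

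Our second result identifies what any proof of (2) must contain.

**Proposition 3.3** (The CUB upper bound contains Minkowski's inequality). *Let $\mathcal X=\mathbb R$ and $c(x,y)=|x-y|$, and let $K_1$ and $K_2$ be the deterministic maps $x\mapsto x/2$ and $x\mapsto0$. Then Assump. 3.1 holds with $\rho=1/2$. As $\bar I_0$ varies, the case $t=1$ of (2) is exactly the statement that*

$$
\mathbb E[|U+V|^p]^{1/p}\le\mathbb E[|U|^p]^{1/p}+\mathbb E[|V|^p]^{1/p}
$$

*for all jointly distributed real random variables $U$ and $V$.*

### 3.2 Comparison with alternative proofs

**The approach of Biswas and Mackey.** The original proof (their App. B.2) is the closest to ours, and it is the simplest earlier proof of (2) that we know. It conditions on the previous state, inserts $Z_t$, separates the two legs by Minkowski's inequality, and iterates the resulting recursion between $L^p$ norms. By Prop. 3.3, this reduces the theorem to a classical special case of itself. Our argument proves the special case and the general case together. The induction hypothesis supplies the weights for the convexity step, so we need no preliminary norm inequality and no optimization over weights.

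**The approach of Rudolf and Schweizer.** Rudolf and Schweizer (2018, Thm. 3.1) telescope the difference between the two marginal laws and bound each term in $\mathcal W_1$. This controls the best coupling of the marginals. Inequality (2) concerns the particular coupling being simulated, whose cost can be larger.

**The approach of Rudolf, Smith, and Quiroz.** Rudolf et al. (2024, Thm. 19.2.1) give a short coupling proof for $p=1$, using optimal couplings and a uniform bound on the one-step error. In that case linearity of expectation separates the two legs. Our normalization lets linearity do the same job for every $p$.

## 4 Discussion

Thm. 3.2 follows from one convexity inequality once the distances are normalized by the desired bound. We close with two remarks.

*Limits of further simplification.* A proof of Thm. 3.2 from first principles is in particular a proof of Minkowski's inequality. The argument in App. A.1 adds only the contraction step and an induction to the convexity proof of that inequality. We therefore see little room for a substantially shorter self-contained proof, although this is a judgment rather than a formal lower bound.

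*Other contraction rates.* The proof never uses $\rho<1$, so (2) holds for every $\rho>0$. Contraction serves only to keep the bound informative as $t$ grows.

## References

N. Biswas and L. Mackey. Bounding Wasserstein distance with couplings. *Journal of the American Statistical Association*, 119:2947–2958, 2024. Statements and numbering refer to the November 2023 version of arXiv:2112.03152.

A. Durmus and A. Eberle. Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension. arXiv:2108.00682, 2021.

L. Maligranda. A simple proof of the Hölder and the Minkowski inequality. *American Mathematical Monthly*, 102:256–259, 1995.

A. Raţiu and N. Minculete. Several refinements and counterparts of Radon's inequality. *Mathematica Bohemica*, 140:71–80, 2015.

D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24:2610–2639, 2018.

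D. Rudolf, A. Smith, and M. Quiroz. Perturbations of Markov chains. arXiv:2404.10251, 2024.

T. Trimble. p-norms. Online note, ncatlab.org/toddtrimble/published/p-norms, n.d.

## A Proofs

### A.1 Upper bound proof

*Proof of Theorem 3.2: CUB upper bound.* The equality in (2) was noted in Sec. 2. Fix $t$, and assume that the right side of (2) is finite, since otherwise there is nothing to prove. Choose any positive reals $\delta_0,\dots,\delta_t$ with

$$
\mathbb E[c(X_0,Y_0)^p]\le\delta_0^p
\qquad\text{and}\qquad
\mathbb E[\Delta_p(Y_{s-1})]\le\delta_s^p\quad\text{for } s\ge1, \tag{3}
$$

and put $b_s\triangleq\sum_{i=0}^s\rho^{s-i}\delta_i$. We show that $\mathbb E[c(X_s,Y_s)^p]\le b_s^p$ for $0\le s\le t$.

The case $s=0$ is part of (3). If the claim holds at $s-1$, then (1) and Assump. 3.1 give $\mathbb E[c(X_s,Z_s)^p]\le(\rho b_{s-1})^p$, while (1) and (3) give $\mathbb E[c(Z_s,Y_s)^p]\le\delta_s^p$. Since $b_s=\rho b_{s-1}+\delta_s$, the triangle inequality and the convexity of the increasing function $u\mapsto u^p$ on $[0,\infty)$ yield

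$$
\Big(\frac{c(X_s,Y_s)}{b_s}\Big)^p
\le\frac{\rho b_{s-1}}{b_s}\Big(\frac{c(X_s,Z_s)}{\rho b_{s-1}}\Big)^p
+\frac{\delta_s}{b_s}\Big(\frac{c(Z_s,Y_s)}{\delta_s}\Big)^p.
$$

The right side is a convex combination of two variables with mean at most one, which proves the claim at $s$. Taking $s=t$ and the infimum over $\delta_0,\dots,\delta_t$ gives (2). ∎

### A.2 Proof of the link with Minkowski's inequality

*Proof of Proposition 3.3: The CUB upper bound contains Minkowski's inequality.* The couplings are forced: $\Gamma_1(x,y)$ is the point mass at $(x/2,y/2)$, and $\Gamma_\Delta(z)$ is the point mass at $(z/2,0)$. Thus Assump. 3.1 holds with $\rho=1/2$, and $\Delta_p(z)=|z/2|^p$.

Make the invertible change of variables $(X_0,Y_0)=(2U+2V,\,2V)$. Then

$$
c(X_1,Y_1)=|U+V|,\qquad \rho\,c(X_0,Y_0)=|U|,\qquad \Delta_p(Y_0)=|V|^p.
$$

Substituting into (2) at $t=1$ gives the stated inequality. ∎

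## B Multi-step couplings

Biswas and Mackey (2024, App. D) also treat couplings that contract only after several steps. The argument of App. A.1 covers this case with a longer convex combination.

### B.1 Construction of the multi-step coupling

Fix $L\ge1$. Their chain advances in blocks of $L$ steps. The block starting at time $m$ consists of rows $s=0,\dots,L$, where row $s$ is a path

$$
X_{m+s}=Z_s^{(0)},\ Z_s^{(1)},\ \dots,\ Z_s^{(s+1)}=Y_{m+s}.
$$

For $0\le j\le s$, call $(Z_s^{(j)},Z_s^{(j+1)})$ *link $j$* of row $s$. Conditionally on row $s-1$:

1. each link $j<s$ of row $s$ has law $\Gamma_1(Z_{s-1}^{(j)},Z_{s-1}^{(j+1)})$;
2. the new link $s$ has law $\Gamma_\Delta(Y_{m+s-1})$.

For $L=1$ this is (1).

### B.2 Upper bounds for the multi-step coupling

Write $\Gamma_1^n$ for the $n$-step iterate of the kernel $\Gamma_1$.

**Assumption B.1** (Geometric contraction). For some $C\ge1$ and $\rho\in(0,1)$, and for all $n\ge1$ and $x,y\in\mathcal X$,

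$$
\int c(x',y')^p\,\Gamma_1^n(x,y)(dx',dy')\le(C\rho^n)^p\,c(x,y)^p.
$$

Because $C\ge1$, this inequality also holds for $n=0$.

**Theorem B.2** (Multi-step CUB upper bound). *Under Assump. B.1, with $\tilde\rho\triangleq C\rho^L$, the chain of App. B.1 satisfies, for all $t\ge0$,*

$$
\mathbb E[c(X_{Lt},Y_{Lt})^p]^{1/p}
\le\tilde\rho^{\,t}\,\mathbb E[c(X_0,Y_0)^p]^{1/p}
+\sum_{i=1}^t\tilde\rho^{\,t-i}\sum_{j=1}^LC\rho^{L-j}\,
\mathbb E[\Delta_p(Y_{L(i-1)+j-1})]^{1/p}. \tag{4}
$$

This is Thm. D.2 of Biswas and Mackey, with $Y_{L(i-1)+j-1}$ where they print $Y_{L(i-1)+j}$. Their derivation carries the former index until it is shifted in the last line of one display.

The correction is necessary. Take the kernels of Prop. 3.3 with $C=L=t=1$, $\rho=1/2$, and $X_0=Y_0=2$. Then $c(X_1,Y_1)=1$, whereas the printed bound equals $\Delta_p(Y_1)^{1/p}=0$.

### B.3 Proofs

*Proof of Theorem B.2: Multi-step CUB upper bound.* Assume that the right side of (4) is finite, and choose positive reals $\delta_0,\dots,\delta_{Lt}$ satisfying (3). Define

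$$
b_0\triangleq\delta_0,\qquad
b_i\triangleq\tilde\rho\,b_{i-1}+\sum_{j=1}^LC\rho^{L-j}\delta_{L(i-1)+j}.
$$

We show that $\mathbb E[c(X_{Li},Y_{Li})^p]\le b_i^p$ for $0\le i\le t$. The case $i=0$ is part of (3).

Suppose that the claim holds at $i-1$, and consider the block starting at $m=L(i-1)$. Put $w_0=\tilde\rho\,b_{i-1}$ and $w_j=C\rho^{L-j}\delta_{m+j}$ for $1\le j\le L$, so that $\sum_{j=0}^Lw_j=b_i$.

Link $j$ first appears in row $j$. There its length has $p$th moment at most $b_{i-1}^p$ if $j=0$, and at most $\delta_{m+j}^p$ otherwise. Its law in row $L$ is obtained by applying $\Gamma_1^{L-j}$. By Assump. B.1, its length $\ell_j$ in row $L$ therefore satisfies $\mathbb E[\ell_j^p]\le w_j^p$. The triangle inequality along row $L$ and convexity give

$$
\Big(\frac{c(X_{Li},Y_{Li})}{b_i}\Big)^p\le\sum_{j=0}^L\frac{w_j}{b_i}\Big(\frac{\ell_j}{w_j}\Big)^p.
$$

The right side has mean at most one, which proves the claim at $i$. Expanding $b_t$ and taking the infimum over $\delta_0,\dots,\delta_{Lt}$ gives (4). ∎
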